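# Planted unfairness: dichotomies for the Shapley value of average and quantile queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value measures how much a database record contributes to the result of a query. For averages, its complexity has been classified only in the worst case over a restricted family of averaged quantities, and only for queries without self-joins. This paper shows that a decomposition recently introduced to explain group unfairness yields a classification for each averaged quantity. We plant a known gap between two groups in the database and solve counting problems from the contributions of the records to this gap. For every self-join-free conjunctive query and every polynomial-time value function, an explicit criterion tells whether the Shapley value of the average is polynomial-time computable or #P-hard. For the average, this settles a problem posed by Standke and Kimelfeld. We also determine the tractability frontier of join queries with self-joins. The results extend to the Banzhaf value and to quantiles of an attribute.

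## 1 Introduction

Many figures used in public and private decisions are averages or medians computed from a relational database. Examples are mean wages, acceptance rates and mean differences between incomes. When such a figure is questioned, one wants to know which records account for it. Livshits et al. (2021) proposed to treat the records as players and to use the value of Shapley (1953). Whether this value can be computed efficiently depends on the query.

*Query attribution* is well understood for sums. For conjunctive queries without self-joins, that is, in which no table is used twice, Livshits et al. (2021) classify Boolean queries, sums and counts. They leave averages, quantiles and self-joins open. Bienvenu et al. (2024) treat large classes of Boolean queries with self-joins. Abramovich et al. (2025) give algorithms for sums, counts, minima and maxima, and Khani and Assent (2026) give closed forms for averages over a single table.

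The closest work is that of Standke and Kimelfeld (2025). They assume that there is no self-join and that the averaged quantity, called the *value function*, is *localized*, meaning that it is read from one table. If the query is q-hierarchical (Definition 2.1), averages and quantiles are tractable. Otherwise, *some* localized value function is hard. This does not determine the complexity of a given average. Indeed, they show that moving the value function to another table can make a hard query tractable, and they pose a classification that accounts for the value function as a challenge (their Section 7). They also note that their lower bounds are not known for the Banzhaf value.

*Group fairness* supplies the tool that we use. Amri-Jouidel et al. (2026) take two demographic groups as players and observe that the gap between their rates is a difference of Shapley values. A second Shapley decomposition then allocates this gap among features.

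The present paper runs that construction backwards, with records in place of features. We proceed in two stages: (i) we add to the database two artificial groups of equal size and different averages; (ii) we allocate the resulting gap among the original records. The values of all the original answers cancel from the gap, which depends only on how many answers there are. One disparity is thus enough to remove the value function from the problem, however irregular this function may be. We obtain a dichotomy for all self-join-free queries and all value functions, localized or not (Theorem 3.1).

Additional results concern self-joins. We consider joins, that is, queries without projection, which is what SQL averages over when duplicates are not removed. A join is tractable for every value function if it has no *inversion*, and is hard for some value function otherwise. A connected join with an inversion is hard for every value function whose average is not constant (Theorem 4.1). The proof also classifies the distribution of the number of answers to a join on a random database. Ré and Suciu (2009) and Grohe et al. (2023) studied this distribution without self-joins. Finally, the same criteria govern the median and the other quantiles of an attribute (Theorem 4.2).

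Section 2 recalls the two frameworks. Section 3 introduces planted unfairness and treats self-join-free queries. Section 4 covers self-joins, quantiles and other values. Section 5 gives examples and Section 6 concludes. The proofs are in the appendices.

## 2 Query attribution and group fairness: two literature streams

### 2.1 Attribution for aggregate queries

A *fact* is an expression $R(c_1,\dots,c_r)$, where $R$ is a relation name, $r\ge1$, and the *constants* $c_i$ are rational numbers. A *database* $D$ is a finite set of facts. It is split into *endogenous* facts $D^{en}$, which are the players, and *exogenous* facts $D^{ex}$, which are always present. For $S\subseteq D^{en}$, let $D_S=D^{ex}\cup S$.

A *conjunctive query* $Q(\mathbf x)\leftarrow\alpha_1,\dots,\alpha_\rho$ consists of distinct *atoms* $\alpha_i$, each a relation name applied to variables. The variables in $\mathbf x$ are *free* and the others are *existential*. A *homomorphism* is a map $h$ from variables to constants that sends every atom to a fact of $D$. The set of *answers* $Q(D)$ consists of the tuples $h(\mathbf x)$, and we write $N(D)=|Q(D)|$.

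The query is *Boolean* if no variable is free, a *join* if all variables are free, and *self-join-free* if no relation name is repeated. Its *components* are the connected components of its atoms, two atoms being adjacent when they share a variable. We write $D\sqcup D'$ for the union of two databases without common constants. If $Q$ is connected and not Boolean, then $Q(D\sqcup D')$ is the disjoint union of $Q(D)$ and $Q(D')$.

Let $\mathrm{at}(x)$ be the set of atoms that contain $x$. The second notion below is due to Berkholz et al. (2017).

**Definition 2.1. Hierarchy:** $Q$ is *hierarchical* if any two sets $\mathrm{at}(x)$ and $\mathrm{at}(y)$ are nested or disjoint. It is *q-hierarchical* if, in addition, there is no free $y$ and existential $x$ with $\mathrm{at}(y)\subsetneq\mathrm{at}(x)$.

A *value function* $\tau$ is any polynomial-time map from tuples of constants indexed by $\mathbf x$ to $\mathbb Q$. We set
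$$\mathrm{Avg}(D)=\frac1{N(D)}\sum_{t\in Q(D)}\tau(t),$$
with $\mathrm{Avg}(D)=0$ when there is no answer.

Let $v$ be a function on the coalitions of $m$ players. We identify it with the game $v-v(\emptyset)$. With $s=|S|$, the Shapley value of player $f$ is
$$\varphi^{Sh}_f(v)=\sum_{S\not\ni f}\frac{s!\,(m-s-1)!}{m!}\big(v(S\cup\{f\})-v(S)\big)=\int_0^1\mathbb E_p\big[v(S\cup\{f\})-v(S)\big]\,dp. \tag{2.1}$$
Under $\mathbb E_p$, each other player belongs to $S$ independently with probability $p$ (Owen, 1972). The Banzhaf value is the integrand at $p=1/2$.

Throughout, $\varphi$ denotes either of these two values, and **every statement holds for both**. The problem $\mathrm{AVG}(Q,\tau)$ is to compute $\varphi_f(S\mapsto\mathrm{Avg}(D_S))$ from $D$ and $f\in D^{en}$, with $Q$ and $\tau$ fixed. Reductions are polynomial-time Turing reductions.

**Proposition 2.1 (Livshits et al., 2021).** *If $Q$ is Boolean, self-join-free and not hierarchical, then computing $\varphi_f(S\mapsto N(D_S))$ is #P-hard.*

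### 2.2 The two-stage Shapley value

Amri-Jouidel et al. (2026) consider two groups with rates $v_1,v_2$ and pooled rate $v_{12}$. In the game whose players are the groups, the Shapley values are
$$w_1=\tfrac12(v_{12}+v_1-v_2),\qquad w_2=\tfrac12(v_{12}+v_2-v_1).$$
Hence $w_1-w_2$ is the unfairness $v_1-v_2$. When the rates depend on a coalition $S$ of features, a second stage defines the contribution $\mathcal C^f_g=\varphi_f(w_g)$ of feature $f$ to group $g$. By linearity,
$$\mathcal C^f_1-\mathcal C^f_2=\varphi_f(v_1)-\varphi_f(v_2)=\varphi_f(v_1-v_2). \tag{2.2}$$
They use this identity to explain a gap found in the data. We apply it to a gap of our own design.

## 3 Shapley value for average queries

### 3.1 Planted unfairness

**Definition 3.1. Discriminating function:** $\tau$ is *discriminating* for $Q$ if there are two databases, each with at least one answer, whose averages differ.

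Let $Q$ be connected. Suppose that two databases $E_1,E_2$ have the same number $e\ge1$ of answers, and that their sums of $\tau$ differ by $\delta\ne0$. Let group $g$ consist of the answers on $D_S\sqcup E_g$, and let $v_g(S)$ be its average. The first-stage gap is
$$v_1(S)-v_2(S)=\frac{\delta}{N(D_S)+e}.$$
By (2.2), two calls to $\mathrm{AVG}(Q,\tau)$ give the contribution of any fact to this gap, in which $\tau$ appears only through $\delta$.

This leads to a problem without a value function. In $\mathrm{COUNT}(Q)$, the input consists of $D$, $f$ and the table of a function $F:\{0,\dots,N(D)\}\to\mathbb Q$. The output is $\varphi_f(S\mapsto F(N(D_S)))$.

**Proposition 3.1 (Planted unfairness).** *If $Q$ is connected and $\tau$ is discriminating, then $\mathrm{COUNT}(Q)$ reduces to $\mathrm{AVG}(Q,\tau)$.*

*Proof.* See Appendix A.

Self-joins and existential variables are both allowed in Proposition 3.1. No locality or monotonicity is required of $\tau$.

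### 3.2 Classification: self-join-free queries

We say that $\tau$ *depends on* a component of $Q$ if it takes different values on two tuples that differ only in free variables of this component.

**Definition 3.2. Reduced query:** $Q^\tau$ is obtained from $Q$ by making existential all variables of the components on which $\tau$ does not depend.

**Theorem 3.1 (Dichotomy for every value function).** *Let $Q$ be self-join-free, and let $\tau$ be a value function that is not identically zero.*

*(i) If $Q^\tau$ is q-hierarchical, then $\mathrm{AVG}(Q,\tau)$ is solvable in polynomial time.*

*(ii) Otherwise, $\mathrm{AVG}(Q,\tau)$ is #P-hard.*

*Proof.* See Appendix A.

The case $\tau\equiv0$ is trivial, so the classification is complete. A nonzero value function matters only through the set of components on which it depends.

**Remark 3.1.** Theorem 3.1 remains true when atoms may contain constants. The algorithm allows them. The hardness proof takes place inside one component, where the columns occupied by constants can be deleted.

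## 4 Additional results: self-joins, quantiles and other values

### 4.1 Joins with self-joins

With self-joins, hierarchy is no longer the right criterion, because one fact can play several roles. We adapt the inversions of Dalvi and Suciu (2007). Since we count answers, the query is not minimized first.

A *link* is a triple $(h,\alpha,\beta)$, where $\alpha,\beta$ are atoms of $Q$ and $h$ is any map from the variables of $Q$ to constants. It *joins* the facts $h(\alpha)$ and $h(\beta)$. It *carries* the constant $h(x)$ for every variable $x$ common to $\alpha$ and $\beta$.

**Definition 4.1. Inversion:** An inversion consists of constants $a\ne b$, facts $f_0,\dots,f_{k+1}$ with $k\ge1$, and links joining consecutive facts, such that:

- the first link carries $a$, the last carries $b$, and all others carry both;
- $b$ does not occur in $f_0$, and $a$ does not occur in $f_{k+1}$.

The existence of an inversion is decidable. Suppose that two of $f_1,\dots,f_k$ agree up to a bijective renaming that fixes $a$ and $b$. Renaming the tail of the sequence then gives a shorter inversion. So the facts of a shortest inversion are distinct, and its length is bounded in terms of $Q$.

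**Proposition 4.1.** *If a join $Q$ has an inversion, then $\mathrm{COUNT}(Q)$ is #P-hard.*

*Proof.* See Appendix B.

**Theorem 4.1 (Dichotomy for joins).** *Let $Q$ be a join, with self-joins allowed.*

*(i) If $Q$ has no inversion, then $\mathrm{AVG}(Q,\tau)$ is solvable in polynomial time for every $\tau$.*

*(ii) If $Q$ has an inversion and is connected, then $\mathrm{AVG}(Q,\tau)$ is #P-hard for every discriminating $\tau$.*

*(iii) If $Q$ has an inversion, then $\mathrm{AVG}(Q,\tau)$ is #P-hard for some $\tau$ with values in $\{0,1\}$.*

**Corollary 4.1.** *Let $Q$ be a join and let $S$ be a uniformly random subset of $D^{en}$. Computing the distribution of $N(D_S)$ takes polynomial time if $Q$ has no inversion, and is #P-hard otherwise.*

*Proofs.* See Appendix A.

### 4.2 Quantiles and other values

Fix a rational $\theta\in(0,1)$. As in Standke and Kimelfeld (2025), the $\theta$-quantile of values $z_1\ge\dots\ge z_n$ is $\frac12(z_{\lceil\theta n\rceil}+z_{\lfloor\theta n\rfloor+1})$, and it is $0$ if $n=0$. Define $\mathrm{QNT}_\theta(Q,\tau)$ by replacing the average with this quantile.

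**Theorem 4.2 (Quantiles of an attribute).** *Let $\tau$ return the value of one free variable.*

*(i) If $Q$ is self-join-free, then $\mathrm{QNT}_\theta(Q,\tau)$ is solvable in polynomial time when $Q^\tau$ is q-hierarchical, and is #P-hard otherwise.*

*(ii) If $Q$ is a connected join, then $\mathrm{QNT}_\theta(Q,\tau)$ is solvable in polynomial time when $Q$ has no inversion, and is #P-hard otherwise.*

*Proof.* See Appendix A.

**Remark 4.1.** Efficient, symmetric and linear values are obtained by multiplying the worth of each coalition of size $s$ in (2.1) by a coefficient $b_s$ (Radzik and Driessen, 2013). Our algorithms apply to all of them whose coefficients are computable in polynomial time. Hardness does not extend to the whole family, since the Equal Surplus value needs only the singletons and the grand coalition. It does extend to the Consensus value, which is the mean of the Shapley and Equal Surplus values.

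## 5 Application on census queries

Table 1 applies the criteria to statistics that an auditor might compute from census tables. Here $p$ is a person, $c$ an employer, $s$ a salary and $r$ a benefit level. The function $\hat y$ is any nonconstant polynomial-time binary classifier of persons.

| | Atoms | Free variables | $\tau$ | Average |
|---|---|---|---|---|
| 1 | $\mathrm{Works}(p,c),\mathrm{Public}(c)$ | $p$ | $\hat y(p)$ | #P-hard |
| 2 | $\mathrm{Works}(p,c),\mathrm{Public}(c),\mathrm{Benefit}(r)$ | $p,r$ | $r$ | polynomial |
| 3 | as in row 2 | $p,r$ | $r\,\hat y(p)$ | #P-hard |
| 4 | $\mathrm{Men}(p,s),\mathrm{Women}(p',s')$ | all | $\lvert s-s'\rvert$ | polynomial |
| 5 | $\mathrm{Pay}(c,p,s),\mathrm{Pay}(c,p',s')$ | all | $\lvert s-s'\rvert$ | polynomial |
| 6 | $\mathrm{Refers}(p,p'),\mathrm{Refers}(p',p'')$ | all | $\hat y(p'')$ | #P-hard |

*Table 1: Complexity of attributing an average to the facts.*

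Row 1 is a selection rate among public employees. It is hard even if the classifier accepts a single person. Row 2 shows the effect of localization noticed by Standke and Kimelfeld (2025). Rows 3 to 5 have value functions that are not localized. Rows 4 and 5 are Gini mean differences, between genders and within firms.

Rows 5 and 6 are both q-hierarchical and both have a self-join. In row 5, a link between distinct facts carries only their first entry, so there is no inversion. Row 6 has the inversion $\mathrm{Refers}(a',a),\mathrm{Refers}(a,b),\mathrm{Refers}(b,b')$.

## 6 Conclusion

An algorithm that attributes an average to records can also attribute a planted gap between two groups, and this gap depends only on the number of answers. This observation led to a classification of the Shapley and Banzhaf values of the average for all self-join-free queries and all value functions. Combined with a dichotomy for answer counts, it also gave the frontier for joins with self-joins.

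Some cases remain open. We do not classify queries that have both self-joins and existential variables. For joins with an inversion, we do not classify individual value functions when the query is disconnected or the average is constant. For quantiles, we treat attributes only.

## References

Abramovich, O., Deutch, D., Frost, N., Kara, A. and Olteanu, D. (2025). Advancing fact attribution for query answering: aggregate queries and novel algorithms. arXiv:2506.16923.

Amri-Jouidel, F., Kemel, E. and Mussard, S. (2026). Shapley meets Rawls: an integrated framework for measuring and explaining unfairness. arXiv:2603.26476.

Backens, M. (2017). A new Holant dichotomy inspired by quantum computation. *ICALP*.

Berkholz, C., Keppeler, J. and Schweikardt, N. (2017). Answering conjunctive queries under updates. *PODS*.

Bienvenu, M., Figueira, D. and Lafourcade, P. (2024). When is Shapley value computation a matter of counting? *PODS*. arXiv:2312.14529.

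Borel, A. (1991). *Linear Algebraic Groups*. 2nd ed. Springer.

Chaudhuri, S. and Vardi, M. (1993). Optimization of real conjunctive queries. *PODS*.

Dagum, P. and Luby, M. (1992). Approximating the permanent of graphs with large factors. *Theoretical Computer Science* 102.

Dalvi, N. and Suciu, D. (2007). The dichotomy of conjunctive queries on probabilistic structures. *PODS*.

Greenhill, C. (2000). The complexity of counting colourings and independent sets in sparse graphs and hypergraphs. *Computational Complexity* 9.

Grohe, M., Lindner, P. and Standke, C. (2023). Probabilistic query evaluation with bag semantics. *ICDT*. arXiv:2201.11524.

Holley, R. (1974). Remarks on the FKG inequalities. *Communications in Mathematical Physics* 36.

Jha, A. and Suciu, D. (2013). Knowledge compilation meets database theory: compiling queries to decision diagrams. *Theory of Computing Systems* 52.

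Khani, P. and Assent, I. (2026). Closed-form predicate-level Shapley attribution for sliding-window aggregates. arXiv:2608.23087.

Livshits, E., Bertossi, L., Kimelfeld, B. and Sebag, M. (2021). The Shapley value of tuples in query answering. *Logical Methods in Computer Science* 17(3).

Owen, G. (1972). Multilinear extensions of games. *Management Science* 18.

Radzik, T. and Driessen, T. (2013). On a family of values for TU-games generalizing the Shapley value. *Mathematical Social Sciences* 65.

Ré, C. and Suciu, D. (2009). The trichotomy of HAVING queries on a probabilistic database. *The VLDB Journal* 18.

Shapley, L. S. (1953). A value for $n$-person games. *Contributions to the Theory of Games II*.

Standke, C. and Kimelfeld, B. (2025). Tractability frontiers of the Shapley value for aggregate conjunctive queries. *Proceedings of the ACM on Management of Data* 3(5). arXiv:2509.13565.

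Valiant, L. (2008). Holographic algorithms. *SIAM Journal on Computing* 37.

## Appendix A: Planted gaps and algorithms

### A.1 Two reductions

Inverting a linear system built from padded databases is a standard technique in this literature (Livshits et al., 2021; Bienvenu et al., 2024). Standke and Kimelfeld (2025) use a Hilbert matrix for the average, and the Cauchy matrix below plays the same role.

**Proof of Proposition 3.1.** Let $B_1,B_2$ have answers and different averages. In particular, $Q$ is not Boolean. If some $B_g$ has an isomorphic copy with a different average, let $E_1,E_2$ be $B_g$ and this copy. Otherwise, let $E_1$ consist of $N(B_2)$ disjoint copies of $B_1$, and $E_2$ of $N(B_1)$ disjoint copies of $B_2$. In both cases $N(E_1)=N(E_2)=e\ge1$, and the sums of $\tau$ differ by some $\delta\neq0$.

Given $D$, rename its constants away from $E_1$ and $E_2$. This changes no $N(D_S)$. Put $L=N(D)$. For $0\le r\le L$, let $P_r$ consist of $r$ copies of $E_1$ on fresh constants. With $E_g$ and $P_r$ exogenous, set $v_{g,r}(S)=\mathrm{Avg}(D_S\sqcup P_r\sqcup E_g)$. Then
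$$v_{1,r}(S)-v_{2,r}(S)=\frac{\delta}{N(D_S)+(r+1)e}.$$
The Cauchy matrix $\big(1/(j+(r+1)e)\big)_{0\le j,r\le L}$ is invertible. We can therefore compute rationals $\lambda_r$ such that $F(j)=\sum_r\lambda_r\delta/(j+(r+1)e)$ for $0\le j\le L$. By (2.2), the required value is $\sum_r\lambda_r\big(\varphi_f(v_{1,r})-\varphi_f(v_{2,r})\big)$. ∎

**Lemma A.1.** *Let $u$ be a rational-valued function on the coalitions of $m$ players, and fix rationals $\xi_0\ne\xi_1$. Add $k+1$ new players and, for a set $T$ of them, put*
$$u_k(S\cup T)=u(S)\,\xi_1^{|T|}\xi_0^{k+1-|T|},$$
*with $0^0=1$. From the value $\varphi$ of a new player in $u_0,\dots,u_m$, one can compute $\sum_Su(S)$ in polynomial time.*

*Proof.* The polynomial $G(p)=\mathbb E_p[u(S)]$ has degree at most $m$, and $\sum_Su(S)=2^mG(1/2)$. The Banzhaf value in $u_0$ is $(\xi_1-\xi_0)G(1/2)$. By (2.1), the Shapley value in $u_k$ is
$$(\xi_1-\xi_0)\int_0^1G(p)\big(\xi_0+(\xi_1-\xi_0)p\big)^k\,dp.$$
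For $k=0,\dots,m$, these are the inner products of $G$ with a basis of the polynomials of degree at most $m$. They determine $G$ through an invertible linear system. ∎

### A.2 Algorithms

A *box* $\mathcal B$ is a product of finite sets of constants, one for each free variable. Let $N_{\mathcal B}(D)=|Q(D)\cap\mathcal B|$. The *count table* of $(D,\mathcal B)$ gives, for each triple of integers, the number of $S\subseteq D^{en}$ for which $(|S|,N(D_S),N_{\mathcal B}(D_S))$ equals this triple.

**Lemma A.2.** *If the count tables of $Q$ are computable in polynomial time, then $\mathrm{AVG}(Q,\tau)$ is solvable in polynomial time for every $\tau$. So is $\mathrm{QNT}_\theta(Q,\tau)$ when $\tau$ returns one variable.*

*Proof.* By (2.1), it suffices to sum the aggregate over all coalitions of a given size, once with $f$ exogenous and once with $f$ deleted. Coalitions with $N=0$ contribute nothing.

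For $N\ge1$, the average equals $\sum_{t\in Q(D)}\tau(t)N_{\{t\}}/N$, and each $\{t\}$ is a box.

For quantiles, let $c_1<c_2<\dots$ be the constants of $D$, and put $c_0=0$. Let $\mathcal B_l$ be the box of tuples over these constants on which $\tau\ge c_l$. The $i$-th largest value is $\sum_{l\ge1}(c_l-c_{l-1})\mathbf 1\{N_{\mathcal B_l}\ge i\}$, and the two indices $i$ that we need are functions of $N$.

In both cases the aggregate is a sum of polynomially many terms, each a function of one pair $(N,N_{\mathcal B})$. ∎

**Lemma A.3.** *Count tables are computable in polynomial time for self-join-free q-hierarchical queries.*

*Proof.* We use the usual recursion for hierarchical queries, as in Standke and Kimelfeld (2025), and allow constants in atoms. Facts that match no atom affect only $|S|$. An atom without variables is immediate.

Distinct components use disjoint sets of facts. We combine their tables by adding the sizes and multiplying each of the two counts.

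A connected hierarchical query with variables has a variable $x$ that occurs in all its atoms. If some variable is free, the q-hierarchical condition lets us choose $x$ free. Split the facts into blocks according to the value $c$ of $x$, and substitute $c$ for $x$ in each block. The resulting queries are q-hierarchical and have fewer variables. Sizes add across blocks. If $x$ is free, $N$ adds over all blocks, and $N_{\mathcal B}$ adds over the values $c$ allowed by $\mathcal B$. If the query is Boolean, the counts combine by taking maxima.

The recursion has constant depth and all tables have polynomial size. ∎

The next proof is a counting analogue of the decision diagrams of Jha and Suciu (2013).

**Lemma A.4.** *Count tables are computable in polynomial time for joins without an inversion.*

*Proof.* An *occurrence* is a pair $(f,a)$, where $f\in D$ and $a$ is a constant of $f$. Consider the equivalence relation generated by $(h(\alpha),h(x))\sim(h(\beta),h(x))$, where $h$ is a homomorphism into $D$ and $x$ is common to $\alpha$ and $\beta$. Each class $\Gamma$ involves a single constant and a set of facts $\Gamma^\circ$.

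We claim that any two sets $\Gamma^\circ,\Delta^\circ$ are nested or disjoint. Suppose instead that they share a fact $f$ and that neither contains the other. Their constants $a$ and $b$ are then distinct.

A sequence of the links above, all carrying $a$, leads from $f$ to a fact outside $\Delta^\circ$. These links cannot all carry $b$. Stop at the first link $(h,\alpha,\beta)$ that does not, and redefine $h$ to take fresh values on the variables outside $\alpha$. The link still carries $a$, and it now ends at a fact without $b$. Exchanging $a$ and $b$ gives a second sequence from $f$. The two sequences together form an inversion, which proves the claim.

We can therefore order the facts of $D$ so that every $\Gamma^\circ$ is an interval. Call the first $i$ facts *left* and the others *right*. For a set $U$ of atoms, let $\partial U$ be the set of variables that occur both in $U$ and outside $U$.

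Suppose that a homomorphism $h$ sends exactly the atoms in $U$ to left facts, and let $x\in\partial U$. The class of the corresponding occurrences of $h(x)$ has facts on both sides, so it includes the $i$-th fact. Thus $h(x)$ is a constant of the $i$-th fact. It follows that
$$N(D_S)=\sum_U\sum_\eta \mathrm{left}(U,\eta)\,\mathrm{right}(U,\eta).$$
Here $\eta$ ranges over the maps from $\partial U$ to the constants of the $i$-th fact. The first factor counts the extensions of $\eta$ to the variables of $U$ that send $U$ to left facts of $D_S$. The second factor does the same for the remaining atoms and the right facts. The same formula holds for $N_{\mathcal B}$ if only maps that respect $\mathcal B$ are counted.

Define the *state* of a set of left endogenous facts as its size together with all the left factors of both formulas. A state is a list of boundedly many integers of polynomial magnitude, so there are polynomially many states. Two sets with the same state give the same triple under every choice of right facts.

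Now process the facts in order, keeping one representative and one multiplicity for each state. At each step, extend each representative in the one or two possible ways, compute the new states, and merge equal ones. The last step gives the count table. ∎

### A.3 Proofs of the classifications

**Proof of Theorem 3.1.** The set $Q(D)$ is the product of the answer sets of the components. Hence every answer of $Q^\tau$ extends to the same positive number of answers of $Q$, and $\tau$ is constant on these extensions. The two queries therefore have the same average. Part (i) follows from Lemmas A.2 and A.3.

For (ii), let $Q_1$ be a component of $Q$ whose counterpart in $Q^\tau$ is not q-hierarchical. There are no self-joins, so one exogenous fact per atom gives each other component exactly one answer, which we may prescribe. Thus $\mathrm{AVG}(Q_1,\tau_1)$ reduces to $\mathrm{AVG}(Q,\tau)$ for every $\tau_1$ obtained from $\tau$ by fixing the other coordinates.

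Suppose first that $\tau$ does not depend on $Q_1$. Then $Q_1$ is not hierarchical, and we can choose $\tau_1$ to be a nonzero constant. The average is this constant times the Boolean version of $Q_1$, and Proposition 2.1 applies.

Suppose now that $\tau$ depends on $Q_1$, and choose $\tau_1$ nonconstant. It is discriminating, since every tuple is the only answer on some database. By Proposition 3.1, it suffices to show that $\mathrm{COUNT}(Q_1)$ is hard. If $Q_1$ is not hierarchical, take $F(j)=\mathbf 1\{j\ge1\}$ and use Proposition 2.1.

Otherwise, there are a free $y$ and an existential $x$ with $\mathrm{at}(y)\subsetneq\mathrm{at}(x)$. Pick an atom $\gamma\in\mathrm{at}(x)\setminus\mathrm{at}(y)$. We reduce from counting the vertex covers of a cubic graph, or equivalently its independent sets, which is #P-hard (Greenhill, 2000).

Add to the graph $k+1$ new vertices, each with a loop. For each incident vertex–edge pair $(w,e)$, include the image of $Q_1$ under the map that sends $x$ to $w$, $y$ to $e$, and all other variables to $0$. The images of $\gamma$ correspond to the vertices, and we make them the only endogenous facts.

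Since there are no self-joins and some atom contains both $x$ and $y$, the homomorphisms into $D_S$ are exactly the maps above with $w\in S$. As $y$ is free and $x$ is not, $N(D_S)$ is the number of edges covered by $S$. Let $F$ indicate that all edges are covered. The game is then $u_k$ of Lemma A.1, with $\xi_0=0$, $\xi_1=1$, and $u$ the indicator of the vertex covers of the original graph. The lemma gives their number. ∎

**Proof of Theorem 4.1.** Part (i) follows from Lemmas A.2 and A.4, and part (ii) from Propositions 3.1 and 4.1.

For (iii), let $\tau$ indicate one fixed tuple, and let $E$ be the image of $Q$ under this tuple. On a database that contains $E$, the average is $1/N$. We reduce $\mathrm{COUNT}(Q)$ to $\mathrm{AVG}(Q,\tau)$.

Write $N=\prod_{j=1}^dN_j^{m_j}$, where the $N_j$ count the homomorphisms of the pairwise nonisomorphic components. Each $N_j$ is additive under $\sqcup$ and multiplicative under direct products of databases. The $N_j$ are nonzero, and they are distinct because nonisomorphic queries have different homomorphism counts on some database (Chaudhuri and Vardi, 1993). By Dedekind's lemma on characters, they are linearly independent. Hence there are an integer $K\ge1$ and databases $B_j^+,B_j^-$ such that
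$$N_l(B_j^+)-N_l(B_j^-)=K\,\mathbf 1\{l=j\}.$$

Given $D$, rename it away from $E$ and put $L=\max_jN_j(D)$. For $r\in\{0,\dots,L\}^d$, add $E$ and, for each $j$, add $r_j$ copies of $B_j^+$ and $L-r_j$ copies of $B_j^-$. All these additions are disjoint and exogenous. The average becomes
$$\prod_j\big(N_j(D_S)+c_j+Kr_j\big)^{-m_j},$$
where $c_j\ge1$ does not depend on $r$.

Each matrix $\big((i+c+Kr)^{-m}\big)_{0\le i,r\le L}$ is invertible. Indeed, its entries are $\int_0^\infty e^{-t(i+c)}e^{-tKr}\,t^{m-1}dt/(m-1)!$. By the integral Cauchy–Binet formula, its determinant is an integral of a product of two generalized Vandermonde determinants, and these have the same nonzero sign almost everywhere.

The Kronecker product of these matrices is invertible too. So $F(N(D_S))$ is a computable linear combination of the averages above. Linearity of $\varphi$ and Proposition 4.1 complete the proof. ∎

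**Proof of Corollary 4.1.** Tractability is Lemma A.4. For hardness, Lemma B.1 below shows that the distribution of $N$ on a padded database gives the sum $Z(D)$ in (B.1). Sections B.3 and B.4 show that $Z$ is #P-hard. ∎

**Proof of Theorem 4.2.** We first show that $\mathrm{COUNT}(Q)$ reduces to $\mathrm{QNT}_\theta(Q,\tau)$ when $Q$ is connected. Let $O_c$ be the image of $Q$ when all variables are sent to $c$. It has exactly one answer, whose value is $c$. Plant the exogenous groups
$$E_1=O_2\sqcup\dots\sqcup O_{s+1},\qquad E_2=O_1\sqcup\dots\sqcup O_s.$$
Rename the constants of $D$ to be negative, and pad $D$ with $r$ exogenous databases $O_c$ on fresh negative constants.

The two sorted lists of values have length $n=N(D_S)+r+s$. They differ by $1$ in their first $s$ places and agree afterwards. The gap between their quantiles is therefore
$$g(n)=\tfrac12\big(\mathbf 1\{\theta n\le s\}+\mathbf 1\{\theta n<s\}\big).$$
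Let $n^*=\lfloor s/\theta\rfloor$. Then $g(n^*)>0$, and $g(n)=0$ for $n>n^*$. Put $L=N(D)$, choose $s=O(L+1)$ positive with $n^*-s\ge L$, and take $r=n^*-s-i$ for $0\le i\le L$. The gaps are $g(n^*+N(D_S)-i)$. The matrix $\big(g(n^*+j-i)\big)_{0\le i,j\le L}$ is triangular with nonzero diagonal, so we conclude as in Proposition 3.1.

Part (ii) now follows from Proposition 4.1 and Lemmas A.2 and A.4. For (i), note that a quantile does not change when all values are repeated equally often. The proof of Theorem 3.1 then applies, with the present reduction in place of Proposition 3.1. ∎

## Appendix B: Hardness of inversions

We prove Proposition 4.1. We encode graphs as databases and replace $N$ by a count $\ell$ whose terms are local. We then cut the database into parts that communicate through single facts, and finish by interpolation. Recall that $\rho$ is the number of atoms. An inversion requires $\rho\ge2$.

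### B.1 Encoding bipartite graphs

Fix a shortest inversion $f_0,\dots,f_{k+1}$, with links $(h_i,\alpha_i,\beta_i)$ for $0\le i\le k$. Let $B$ be the union of the images of $Q$ under the maps $h_i$. Let $C$ be the set of constants common to $f_0$ and $f_{k+1}$. Note that $a,b\notin C$.

Let $H$ be a bipartite graph without isolated vertices. For an edge $uv$, with $u$ on the left side, define a renaming $\iota_{uv}$ of the constants of $B$ by
$$\iota_{uv}(c)=\begin{cases}c&\text{if }c\in C,\\ c_u&\text{if }c\notin C\text{ occurs in }f_0,\\ c_v&\text{if }c\notin C\text{ occurs in }f_{k+1},\\ c_{uv}&\text{otherwise.}\end{cases}$$
The indexed constants are fresh and distinct. Let $D_H$ be the union of the *copies* $\iota_{uv}(B)$ and of all facts over $C$ with relation names from $Q$.

The facts $\iota_{uv}(f_i)$ are called *chain facts*. The fact $\iota_{uv}(f_0)$ depends only on $u$ and contains $a_u$. Likewise, $\iota_{uv}(f_{k+1})$ depends only on $v$ and contains $b_v$. The other chain facts contain both $a_u$ and $b_v$. Joining consecutive chain facts thus gives the subdivision $H^*$ of $H$ that has $k$ new nodes on each edge.

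### B.2 A local count

Let $\mathcal D$ be the class of databases that contain all facts over $C$ as exogenous facts. For $D,D'\in\mathcal D$, let $D\oplus D'$ be their union after the constants outside $C$ have been renamed apart.

Let $\eta$ be a partial map from the variables to $C$. Substitute it into $Q$ and discard the atoms that have no variable left. The components of what remains are the *pieces* of $\eta$. Pieces of different maps $\eta$ are regarded as different.

For a piece $P$, let $y_P(D)$ count the maps from its variables to constants outside $C$ that send $P$ into $D$. The image of $P$ under such a map is called a *cluster*. Sorting homomorphisms by their part with values in $C$ gives, for $D\in\mathcal D$,
$$N(D)=\Phi(y(D)),\qquad \Phi(y)=\sum_\eta\ \prod_{P\text{ piece of }\eta}y_P.$$
Pieces are connected, so $y(D\oplus D')=y(D)+y(D')$. Define $\ell(D)=\sum_Py_P(D)$.

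**Lemma B.1.** *Given $D\in\mathcal D$, one can compute in polynomial time an exogenous database $E\in\mathcal D$ and a table $\chi$ such that $\ell(D_S)=\chi(N(D_S\oplus E))$ for all $S$.*

*Proof.* Let $V$ be the rational span of $y(\mathcal D)$, and fix a basis $y(B_1),\dots,y(B_d)$ with $B_i\in\mathcal D$. The all-ones vector $\mathbf 1$ lies in $V$. It is the vector of the database of all facts over $C$ and one more constant.

Let $\mathcal Y$ be the set of integer vectors $y\in V$ with $0\le y\le y(D)$. It has polynomial size and contains every $y(D_S)$. For $y\in\mathcal Y$, put
$$\Psi_y(\lambda)=\Phi\Big(y+\sum_i\lambda_i\,y(B_i)\Big).$$
This polynomial has degree at most $\rho$. Its coefficients are nonnegative integers smaller than $\Lambda=\Psi_{y(D)}(1,\dots,1)+2$.

Take $\lambda_i=\Lambda^{(\rho+1)^{i-1}}$, which is polynomially bounded, and let $E$ be the $\oplus$-sum of $\lambda_i$ copies of each $B_i$. Then $N(D_S\oplus E)=\Psi_{y(D_S)}(\lambda)$. The digits of $\Psi_y(\lambda)$ in base $\Lambda$ are the coefficients of $\Psi_y$.

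Suppose that $y,y'\in\mathcal Y$ give the same number $\Psi_y(\lambda)=\Psi_{y'}(\lambda)$. Then $\Phi(y+w)=\Phi(y'+w)$ for all $w\in V$, so $z=y'-y$ is a period of $\Phi$ on $V$. The polynomial $t\mapsto\Phi(\mathbf 1+tz)$ is periodic, hence constant. Each variable $y_P$ occurs in exactly one monomial of $\Phi$, with exponent and coefficient one, so the derivative at $t=0$ is $\sum_Pz_P$. Therefore $\sum_Py_P=\sum_Py'_P$.

Consequently, $\chi(\Psi_y(\lambda))=\sum_Py_P$ is well defined. We tabulate it by enumerating $\mathcal Y$, and set the other entries to zero. ∎

For $D\in\mathcal D$, define
$$Z(D)=\sum_{S\subseteq D^{en}}2^{\ell(D_S)-\ell(D^{ex})}=\sum_{S\subseteq D^{en}}\ \prod_{\emptyset\ne T\subseteq S}2^{c_T}. \tag{B.1}$$
Here $c_T$ counts, with multiplicity, the clusters whose set of endogenous facts is $T$.

The clusters of $D_H$ have two properties.

**(P1)** *Consecutive chain facts lie in a common cluster.* The map $\iota_{uv}\circ h_i$ is a homomorphism into $D_H$. The atoms $\alpha_i,\beta_i$ share a variable that it sends outside $C$, so they lie in one piece.

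**(P2)** *If a cluster meets the copy at an edge $e$, it meets only copies at edges within distance $\rho$ of $e$.* Distances are taken in the line graph of $H$. A cluster has at most $\rho$ facts and is connected through constants outside $C$. Two copies share such a constant only if their edges share a vertex.

**Lemma B.2.** *Computing $Z$ on $\mathcal D$ reduces to $\mathrm{COUNT}(Q)$.*

*Proof.* Let $D'$ be the database of a single edge, with exactly one chain fact endogenous. By (P1), this fact increases $\ell$ by some $\kappa\ge1$. Add $j+1$ copies of $D'$ to $D$ by $\oplus$. Since $\ell$ is additive, the summand in (B.1) becomes the function $u_j$ of Lemma A.1, with $\xi_0=1$ and $\xi_1=2^\kappa$. By Lemma B.1, it is a function of $N$ on a padded database, with a table of polynomial bit size. Lemma A.1 then gives $Z(D)$. ∎

### B.3 Cutting the database into cells

We need a strict form of the FKG inequality, which we prove with the coupling of Holley (1974).

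**Lemma B.3.** *Give each subset $S$ of a finite set a probability proportional to $\prod_fw_f(\mathbf 1\{f\in S\})\prod_{T\subseteq S}2^{c_T}$, where $w_f>0$ and $c_T\ge0$. Suppose that the sets $T$ with $c_T>0$ form a connected hypergraph on the whole set. Then the joint distribution of the indicators of any two distinct elements is a $2\times2$ matrix with positive determinant.*

*Proof.* Fix $f\ne f'$. Run two heat-bath chains, with $f$ frozen present in the upper chain and frozen absent in the lower one. At each step, update the same random element in both, using the same uniform variable. The conditional odds of an element are nondecreasing in the other coordinates, so ordered pairs of states stay ordered. Take a stationary law on ordered pairs. Its marginals are the two conditional laws given $f\in S$ and $f\notin S$.

Let $f=g_0,\dots,g_r=f'$ be distinct elements such that consecutive ones lie in a set $T$ with $c_T>0$. From any pair of states, the following has positive probability. First, all elements other than $f$ are made present in both chains. Then $g_1,\dots,g_r$ are removed in turn from the lower chain only. Indeed, when $g_i$ is updated, the upper state is full and the lower one lacks $g_{i-1}$, so the odds of $g_i$ are strictly larger in the upper chain.

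Thus the chains disagree at $f'$ with positive stationary probability. This gives $\mathbb P(f'\in S\mid f\in S)>\mathbb P(f'\in S\mid f\notin S)$. ∎

**Ports.** A *port* is a directed path of $8\rho$ edges whose ends, and hence whose middle vertex, are on the left side. In the database of this path, number the chain facts consecutively in the direction of the path, with $0$ at the middle vertex.

Let $\pi$ be the largest number of a chain fact that shares a cluster with a chain fact numbered at most $0$. By (P1), $\pi\ge1$. By (P2), fact $\pi$ lies within $\rho+1$ edges of the middle. We call it the *pin* of the port.

We use graphs $H$ made of ports glued at their ends, together with pendant edges at some of these ends. In each port, the facts numbered $1,\dots,\pi-1$ are exogenous. The other chain facts of $D_H$ are endogenous unless stated otherwise. All remaining facts are exogenous.

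**Cells.** Cut $H^*$ at the pins. The resulting parts are the *cells*, and each pin belongs to the two cells next to it.

The endogenous facts of any cluster lie in one cell. Otherwise, by (P2), two of them would lie in one port, within $2\rho+2$ edges of its middle, and on opposite sides of its pin. One would be numbered above $\pi$. The other, being endogenous, would be numbered at most $0$. This contradicts the choice of $\pi$.

Assign each factor $2^{c_T}$ of (B.1) with $c_T>0$ to the cell that contains $T$. If $T$ is a single pin, assign it to the cell at the tail of its port. Summing out the endogenous facts other than pins turns each cell into a positive tensor indexed by the states of its pins. Then $Z(D_H)$ is the contraction of these tensors.

By (P2), the tensor of a cell depends only on the ports and the pendant edge that meet in it, and on which of their facts are endogenous. Lemma B.3 applies to each cell. Indeed, consecutive endogenous chain facts are connected by (P1), and the pin of an outgoing port is connected to a fact numbered at most $0$ by the definition of $\pi$.

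We use three kinds of cells.

1. *Three tails meet.* This gives a symmetric tensor $J(x,y,z)$. By Lemma B.3, summing out $z$ leaves a matrix of rank two.
2. *Two heads meet.* This gives a matrix $A$, which is invertible by Lemma B.3.
3. *A head and a tail meet, and a pendant edge is attached there.* Call the chain fact at the new vertex the *leaf*. Let $W(x,y,z)$ be the tensor in the incoming pin, the outgoing pin and the leaf, and write $W_z=W(\cdot,\cdot,z)$. If the leaf is endogenous, the cell gives the matrix $M_0=W_0+W_1$. If we make the leaf exogenous, it gives a positive multiple $M_1$ of $W_1$. Here we use that, by (P2), the leaf shares no cluster with a pin.

The leaf is an end node of $H^*$, so the third cell stays connected without it. By Lemma B.3, both $M_0$ and $M_1$ have positive determinant.

**Lemma B.4.** *No nonzero homogeneous polynomial in the entries of a $2\times2$ matrix vanishes on all products of $M_0$ and $M_1$.*

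*Proof.* Both matrices have positive entries and positive determinant. So each has two distinct positive eigenvalues, with one positive eigenvector and one eigenvector whose entries have opposite signs.

We show that they have no common eigenvector. Let $w$ be a positive vector. Apply Lemma B.3 to the incoming pin and the leaf, with weight $w$ on the outgoing pin. It shows that $W_0w$ and $W_1w$ are linearly independent. Hence so are $M_0w$ and $M_1w$, and $w$ is not a common eigenvector. Exchanging the pins shows that there is no common positive left eigenvector. This excludes a common eigenvector with entries of opposite signs, because a positive vector orthogonal to it would be a common left eigenvector.

Suppose now that such a polynomial exists. The Zariski closure of the products in $\mathrm{PGL}_2(\mathbb C)$ is a closed submonoid, hence a subgroup, and it is proper. Its identity component has dimension at most two. It is therefore solvable and fixes a point of the projective line (Borel, 1991). Some positive powers of $M_0$ and $M_1$ lie in this component, so they have a common eigenvector. As the eigenvalues are positive and distinct, these powers have the same eigenvectors as $M_0$ and $M_1$. This is a contradiction. ∎

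### B.4 Interpolation

Let $G$ be a cubic graph with $n$ edges, oriented arbitrarily. For a $2\times2$ matrix $X$, define
$$Y(X)=\sum_\sigma\ \prod_uJ(\sigma_u)\prod_{e=(u,v)}X(\sigma_{u,e},\sigma_{v,e}).$$
Here $\sigma$ assigns a bit to each incident vertex–edge pair, and $\sigma_u$ is the triple of bits at $u$. Thus $Y$ is a homogeneous polynomial of degree $n$ in four variables.

Let $U=M_{i_1}\cdots M_{i_r}$, with $r\ge0$. Replace each edge $(u,v)$ of $G$ by $r+1$ successive ports directed away from $u$, and one port directed away from $v$ that meets the last of them head to head. At the $r$ meetings of a head and a tail, use the cells $M_{i_1},\dots,M_{i_r}$. The resulting graph $H$ is bipartite, and
$$Z(D_H)=Y(UA).$$

We next choose enough products $U$. Let $\mathrm{mon}(U)$ be the vector of the $\binom{n+3}3$ monomials of degree $n$ in the entries of $U$. Then $\mathrm{mon}(UM_i)$ is a linear function of $\mathrm{mon}(U)$. Start with a list that contains only the identity matrix. Whenever $U$ is in the list and $\mathrm{mon}(UM_i)$ is outside the span of the listed vectors, add $UM_i$.

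This process stops after at most $\binom{n+3}3$ steps, so all listed products have polynomial length. The final span is invariant under both linear maps, so it contains $\mathrm{mon}(U)$ for every product $U$. By Lemma B.4, it is the whole space. The values of $Z$ for the listed products therefore determine the polynomial $X\mapsto Y(XA)$. Since $A$ is invertible, we obtain all coefficients of $Y$ in polynomial time.

The last step is a holographic change of basis (Valiant, 2008). It uses the two normal forms of a nondegenerate ternary tensor, as in Backens (2017).

The symmetric tensor $J$ corresponds to a nonzero binary cubic form. This form is not a cube, because summing out one index of $J$ leaves rank two. So it has either three distinct roots, or a double root and a simple root. Over a fixed number field, it is then equivalent to $x^3+y^3$ or to $3x^2y$. In other words, $J=R^{\otimes3}J'$ for a fixed invertible matrix $R$, where $J'$ indicates either that its three bits are equal, or that exactly one of them is $1$.

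Replacing $J$ by $J'$ and $X$ by $X'=R^{\mathsf T}XR$ leaves $Y(X)$ unchanged. Since we know $Y$, we can evaluate it for any fixed choice of $X'$.

- If $J'$ indicates equality, take $X'=\begin{pmatrix}1&1\\1&0\end{pmatrix}$. The value is the number of independent sets of $G$, which is #P-hard to compute on cubic graphs (Greenhill, 2000).
- If $J'$ indicates exactly one, take $X'$ to be the identity. The value is the number of perfect matchings of $G$, which is #P-hard to compute on cubic graphs (Dagum and Luby, 1992).

In both cases $Z$ is #P-hard. Together with Lemma B.2, this proves Proposition 4.1. ∎
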